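\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Analysis of the Number of Regularizers Needed\\ for Constrained Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Context}

A common way to impose requirements such as fairness on a Machine Learning (ML) model is to add fixed regularizers to its loss and tune their weights. With loss $L$, parameter space $W$, and a vector $C$ of $m$ constraint violation indices, one solves:
\begin{equation}
\argmin_{w\in W}\{L(w)+\lambda^\top C(w)\}. \label{eq:plain}
\end{equation}
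Lombardi, Baldo, Borghesi and Milano \cite[Theorem~2]{lombardi} describe by a system of inequalities the multipliers $\lambda$ for which a given constrained optimum solves \eqref{eq:plain}. The system can be infeasible, so tuning can miss optima, and they close by calling for new formulations.

For example, take $W=[0,1]$, $C(w)=w$ and $L(w)=1-w^2$. The optimum under $C(w)\le\theta$ is $w=\theta$, but \eqref{eq:plain} only returns $0$ or $1$. Two regularizers repair this instance for every $\theta\in[0,1]$:
\[
L(w)+(2-\theta)\,C(w)^2+\theta\,(1-C(w))^2=(w-\theta)^2+\text{const}.
\]
This suggests a question: \emph{can one finite list of regularizers, chosen before the problem and the thresholds are known, repair every instance, and how long must it be?}

The failure of \eqref{eq:plain} itself is classical in multi-objective optimization \cite{ehrgott}; see \cite{ramirez} for a recent account in ML. For rich model classes, duality gives approximate guarantees \cite{chamon,elenter}. Augmented Lagrangians have exact multipliers under second-order conditions \cite{rockafellar,boero}, and suitable nonlinear scalarizations generate all properly efficient points \cite{zamani}. The closest positive result is exact penalization: a large multiple of $\|(C(w)-\theta)_+\|$ is exact under a condition called calmness, which holds for almost every $\theta$ \cite{clarke,burke}. That method uses a different regularizer for each threshold, and these regularizers span an infinite-dimensional space. We know of no earlier result that decides whether finitely many suffice.

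In this note we show that \emph{the number of regularizers needed is exactly $2m+2$}. One list of $2m+2$ continuous functions of $C$ recovers the optima of every continuous problem on a compact parameter space, at almost every feasible threshold (Theorem~\ref{thm:upper}). For any $2m+1$ measurable functions of $C$, there is a problem in which almost no optimum is recovered, even as a local minimum (Theorem~\ref{thm:lower}). The negative result of \cite{lombardi} concerns one particular list of length $m$; we thus extend it to all lists up to the length at which a remedy exists. We also determine the cost of reaching more degenerate optima, of bounding the multipliers, and of requiring smoother regularizers.

\section{Analysis}

Let $I=[0,1]^m$. A \emph{problem} consists of a nonempty compact metric space $W$ and continuous maps $L:W\to\R$ and $C:W\to I$; the range of $C$ is just a normalization. A \emph{scheme of size $k$} is a map $\Phi:I\to\R^k$, whose components are the regularizers. We compare:
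\begin{align*}
\mathbf{PC}(\theta):&\quad \argmin_{w\in W}\{L(w)\mid C(w)\le\theta\},\\
\mathbf{PR}_\Phi(\lambda):&\quad \argmin_{w\in W}\{L(w)+\lambda^\top\Phi(C(w))\}.
\end{align*}
The setting of \cite{lombardi} is $\Phi(x)=x$. A threshold $\theta\in I$ is \emph{feasible} if $C(w)\le\theta$ for some $w$. The scheme \emph{attains} $w$ if $w$ is optimal for $\mathrm{PR}_\Phi(\lambda)$ for some $\lambda\in\R^k$. Our negative results allow arbitrary signs, while our positive results use only $\lambda\ge0$ and $\Phi\ge0$.

Call $v:I\to\R$ strictly decreasing if $v(x)>v(y)$ whenever $x\le y$ and $x\ne y$. A continuous such $v$ defines the problem $W=I$, $C(x)=x$, $L=v$, in which the unique optimum of PC($\theta$) is $\theta$. We study two opposite behaviours:
\begin{itemize}
\item $\Phi$ is \emph{complete} if, in every problem and for almost every feasible $\theta$, it attains all optima of PC($\theta$).
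\item $\Phi$ is \emph{blind} if there is a continuous strictly decreasing $v$ such that, for almost every $\theta\in I$, no $\lambda\in\R^k$ makes $\theta$ a local minimum of $v+\lambda^\top\Phi$.
\end{itemize}
Throughout, $\|\cdot\|$ is the Euclidean norm, $|E|$ is the outer Lebesgue measure of $E$, $x_+$ is the componentwise positive part, and $\one=(1,\dots,1)$.

\paragraph{Calm Optima}

We say that $w^*$ is \emph{$(K,\alpha)$-calm}, where $K,\alpha>0$, if:
\begin{equation}
L(w)\ge L(w^*)-K\,\|(C(w)-C(w^*))_+\|^\alpha\qquad\forall w\in W, \label{eq:calm}
\end{equation}
and \emph{$\alpha$-calm} if this holds for some $K$. Such a point is optimal for PC($C(w^*)$). Every optimum of \eqref{eq:plain} with $\lambda\ge0$ is $1$-calm. The first lemma is a quantitative form of Clarke's observation that calmness holds almost everywhere \cite{clarke}.

\begin{lemma}\label{lem:calm}
Let $0<\alpha\le1$, and let $\Delta>0$ be at least $\max L-\min L$. The feasible thresholds for which some optimum of PC is not $(K,\alpha)$-calm have measure at most $2m(\Delta/K)^{1/\alpha}$.
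\end{lemma}

\begin{proof}
For $\theta\in\R^m$ let $V(\theta)=\min\{L(w)\mid C(w)\le\theta\}$, with $\min\emptyset=+\infty$. This function is nonincreasing and, by compactness, lower semicontinuous. Suppose $w^*$ is optimal for PC($\theta$) and $w$ violates \eqref{eq:calm}. With $t=\|(C(w)-C(w^*))_+\|$ we have $C(w)\le\theta+t\one$, so $V(\theta)-V(\theta+t\one)>Kt^\alpha$. This forces $0<t<(\Delta/K)^{1/\alpha}$, and hence:
\[
V(\theta)-V(\theta+t\one)>K't,\qquad K'=\Delta(K/\Delta)^{1/\alpha}.
\]
The set $B$ of feasible $\theta$ satisfying this inequality for some $t>0$ is Borel, since rational $t$ suffice. On a line $s\mapsto z+s\one$, the function $V$ is finite on a closed half-line, where it is right-continuous and drops by at most $\Delta$ in total. Apply the one-dimensional Hardy--Littlewood maximal inequality to its Stieltjes measure. This gives $|\{s\mid z+s\one\in B\}|\le2\Delta/K'$. Now integrate over $z$ in the $m$ faces $\{z\in I\mid z_i=0\}$. These lines cover $I$, and $(z,s)\mapsto z+s\one$ has Jacobian $1$.
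\end{proof}

To attain calm points, it is enough to find a sharp minimum at every location within one finite-dimensional space of functions.

\begin{lemma}\label{lem:sharp}
Let $Z:I\to\R$ and $X,Y:I\to\R^d$ be continuous, with:
\begin{equation}
Z(x)-Z(c)+Y(c)^\top(X(x)-X(c))\ge\|x-c\|^\alpha\qquad\forall x,c\in I. \label{eq:sharp}
\end{equation}
Then there is a scheme $\Phi\ge0$ of size $d+1$, with components in the span of $1,Z,X_1,\dots,X_d$, that has the following property. For every $(K,\alpha)$-calm $w^*$ in any problem and every $R>K$, there is $\lambda\ge0$ with $\|\lambda\|_1=R$ such that the optima of $\mathrm{PR}_\Phi(\lambda)$ are exactly the $w$ with $L(w)=L(w^*)$ and $C(w)=C(w^*)$.
\end{lemma}

\begin{proof}
Choose a simplex containing $Y(I)$, with vertices $a_0,\dots,a_d$. Put $\Phi_i=Z+a_i^\top X+\text{const}$, where the constant makes $\Phi_i\ge0$. Let $c=C(w^*)$, and let $\lambda/R$ be the barycentric coordinates of $Y(c)$. Then $\lambda^\top(\Phi(x)-\Phi(c))\ge R\|x-c\|^\alpha$. By \eqref{eq:calm}, the regularized loss at $w$ exceeds that at $w^*$ by at least $(R-K)\|C(w)-c\|^\alpha$. So $w^*$ is optimal, and $w$ ties with it iff $C(w)=c$ and $L(w)=L(w^*)$.
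\end{proof}

\paragraph{Accessible Constrained Optima}

We obtain \eqref{eq:sharp} from a map that greatly expands short distances. Such maps go back to the arcs of Whitney \cite{whitney} and the snowflake embeddings of Assouad \cite{assouad}; Naor and Ren \cite{naor} give embeddings whose dimension is optimal up to a constant factor. We need only a one-sided estimate, but cannot lose any dimensions, so we give a direct construction in the same tradition.

\begin{lemma}\label{lem:fold}
If $d>m$ and $\gamma>m/d$, there is a continuous $F:I\to\R^d$ with $\|F(x)-F(y)\|\ge\|x-y\|^\gamma$ for all $x,y\in I$.
\end{lemma}

\begin{proof}
For $A\ge1$, call a map $S$ \emph{$A$-regular} if:
\[
A^{-1}\min(1,\|p-p'\|)\le\|S(p)-S(p')\|\le A\|p-p'\|\qquad\forall p,p'.
\]
The constants multiply under composition. The property is preserved by adding coordinates on which the map is the identity, and by passing to $p\mapsto aS(p/a)$ with $a\ge1$.

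\emph{Folding a strip.} There is an absolute constant $A$ such that, for each integer $b\ge2$, some $A$-regular map $S:\R\times[0,1]\to\R\times[0,b]$ satisfies $|S_1(s,t)-s/b|\le1$. To build it, number the unit squares of $\R\times[0,b]$ by $\ell\in\mathbb Z$, going up the even columns and down the odd ones, so that square $\ell$ lies in column $\lfloor\ell/b\rfloor$. For $s\in[\ell,\ell+1]$, let $\Gamma(s)$ cross square $\ell$ at constant speed, from the midpoint of the side shared with square $\ell-1$ to the midpoint of the side shared with square $\ell+1$. It follows a segment if these sides are opposite, and a quarter circle about their common corner otherwise. With $\nu(s)$ the left unit normal, set:
\[
S(s,t)=\Gamma(s)+(t/2-1/4)\,\nu(s).
\]
Each piece $[\ell,\ell+1]\times[0,1]$ is mapped diffeomorphically onto a rectangle or a quarter annulus inside square $\ell$, which gives the bound on $S_1$. On two consecutive pieces $S$ is bi-Lipschitz, with an absolute constant because only finitely many configurations occur up to rigid motion. The image of a piece stays at distance at least $1/4$ from the corners and the two unused sides of its square. Non-consecutive pieces therefore have images at distance at least $1/4$, and regularity follows.

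\emph{Folding a slab.} Put $n=d-m$ and $\Sigma=\R^m\times[0,1]^n$, with coordinates $(x,y)$. For each of the $mn$ pairs $(i,j)$ in turn, apply $p\mapsto aS(p/a)$ to $(x_i,y_j)$, where $[0,a]$ is the current range of $y_j$. This range becomes $[0,ab]$, and $x_i$ is divided by $b$ up to an error of at most $a\le b^{m-1}$. After the last fold, multiply all coordinates by $b^{-m}$. We obtain $T:\Sigma\to\Sigma$ such that $b^mT$ is $A^{mn}$-regular, and $T$ divides each $x_i$ by $N=b^d$ up to an error of at most $n/b$. Since $d\gamma>m$, for large $b$ we have:
\[
N^{-\gamma}\min(1,\|p-p'\|)\le\|T(p)-T(p')\|\le\tfrac12\|p-p'\|,\qquad \|T(Nx,0)-(x,0)\|\le\sqrt d.
\]

\emph{Iteration.} The maps $F_r(x)=T^r(N^rx,0)$ on $\R^m$ satisfy $\|F_{r+1}(x)-F_r(x)\|\le2^{-r}\sqrt d$. They converge uniformly to a continuous $F$ with $F(x)=T(F(Nx))$ and $\|F(x)-(x,0)\|\le2\sqrt d$. Put $D=4\sqrt d+1$. For distinct $x,x'\in I$, let $r\ge1$ be the least integer with $N^r\|x-x'\|\ge D$. Then $\|F(N^rx)-F(N^rx')\|\ge1$, and applying $T$ a total of $r$ times gives:
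\[
\|F(x)-F(x')\|\ge N^{-\gamma r}\ge(ND)^{-\gamma}\|x-x'\|^\gamma.
\]
Rescaling $F$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a continuous, non-negative, complete scheme of size $2m+2$. More generally, if $0<\alpha<2$ and $k>2m/\alpha+1$, some continuous scheme of size $k$ has the property in Lemma~\ref{lem:sharp}.
\end{theorem}

\begin{proof}
Take $F$ from Lemma~\ref{lem:fold} with $d=k-1$ and $\gamma=\alpha/2$. For $Z=\|F\|^2$, $X=F$ and $Y=-2F$, the left side of \eqref{eq:sharp} equals $\|F(x)-F(c)\|^2\ge\|x-c\|^\alpha$. Thus Lemma~\ref{lem:sharp} applies. For $\alpha=1$ we may take $k=2m+2$, and completeness follows from Lemma~\ref{lem:calm} by letting $K\to\infty$.
\end{proof}

The scheme of size $2m+2$ attains every point that \eqref{eq:plain} attains with $\lambda\ge0$. At the multipliers above, there are also no ties between different trade-offs. Consider the idealized search of \cite{lombardi}, which solves the regularized problem for each $\lambda\ge0$ and keeps the best feasible result. With our scheme, \emph{this search returns an exact constrained optimum for almost every feasible threshold, however ties are broken}.

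\paragraph{Multipliers vs Dimensions}

For the lower bounds, we turn multipliers into a distance-expanding map into $\R^{k-1}$, and then show that there is no room for its image. The first step uses Minty's change of variables \cite{minty}, after a normalization that removes one coordinate.

\begin{lemma}\label{lem:minty}
Let $k\ge2$, and let $\Phi,\lambda:E\to[-M,M]^k$ be maps on a set $E$. Suppose that each $x\in E$ has a vector $n(x)\ne0$ with $n(x)^\top(\Phi(y)-\Phi(x))\ge0$ for all $y\in E$. Then $E$ splits into at most $2k$ classes, each carrying a map $\Psi$ into $[-2M,2M]^{k-1}$ with:
\[
\|\Psi(x)-\Psi(y)\|^2\ge(\lambda(x)-\lambda(y))^\top(\Phi(y)-\Phi(x)).
\]
\end{lemma}

\begin{proof}
Classify $x$ by an index $i$ maximizing $|n_i(x)|$ and by the sign $\sigma$ of $n_i(x)$. Add a non-negative multiple of $n(x)$ to $\lambda(x)$ so that the result $\lambda'(x)$ has $\lambda'_i(x)=\sigma M$. Then $\|\lambda'(x)\|_\infty\le3M$, and replacing $\lambda$ by $\lambda'$ does not decrease the inner product in the statement. Within a class, coordinate $i$ no longer contributes to that product. Let $\Psi$ be $(\Phi-\lambda')/2$ with coordinate $i$ deleted, and use $\|(p+q)/2\|^2\ge p^\top q$.
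\end{proof}

At $k=2m+1$, comparing volumes at a single scale gives no contradiction. A similar borderline occurs for snowflake embeddings of the line in the plane \cite[Remark~10]{naor}. We handle it by accumulating a gain over many scales. A \emph{cube of level $j$} is a half-open dyadic cube of side $2^{-j}$ in $[0,1)^m$.

\begin{lemma}\label{lem:pack}
Let $E\subseteq[0,1)^m$, $\Psi:E\to[-M,M]^d$, $J\ge1$ and $0<\rho\le1$. Suppose that $\|\Psi(x)-\Psi(y)\|\ge\rho\,2^{-jm/d}$ whenever $1\le j\le J$ and $x,y$ lie in different cubes of level $j$. Then $|E|\le c\,(J\rho)^{-d}$, where $c$ depends only on $m,d,M$.
\end{lemma}

\begin{proof}
Put $r_j=\rho\,2^{-jm/d}/2$. For a cube $Q$ of level $j\le J$, let $U_Q$ be the open $r_j$-neighbourhood of $\Psi(E\cap Q)$. These sets are disjoint within each level. A ball of radius $r_j-r_{j+1}$ has volume $(\kappa\rho)^d|Q|$, where $\kappa>0$ depends only on $m,d$. We claim that:
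\[
|U_Q|^{1/d}\ge(J-j)\,\kappa\rho\,|E\cap Q|^{1/d}.
\]
This is trivial if $j=J$ or $E\cap Q=\emptyset$. Otherwise, $U_Q$ is the Minkowski sum of that ball and the disjoint union of the $U_{Q'}$, where $Q'$ ranges over the children of $Q$. The Brunn--Minkowski inequality, downward induction, and subadditivity of outer measure give:
\[
|U_Q|^{1/d}\ge\Big(\sum_{Q'}|U_{Q'}|\Big)^{1/d}+\kappa\rho|Q|^{1/d}
\ge(J-j-1)\kappa\rho|E\cap Q|^{1/d}+\kappa\rho|E\cap Q|^{1/d}.
\]
This proves the claim. At level $0$ we have $|U_Q|^{1/d}\le2M+1$, which gives the lemma.
\end{proof}

We will also need staircases. For an integer $N\ge1$ and $0<\tau<1$, let $g_{N,\tau}:[0,1]\to[0,1]$ be the continuous function that equals $l/N$ on $[l/N,(l+1-\tau)/N]$ for $0\le l<N$, equals $1$ at $1$, and is affine on the intervals in between. Applied coordinatewise on $I$, it is constant on each of $N^m$ closed cubes, its \emph{plateaus}. These cover $I$ up to measure $m\tau$.

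For $0<\eps<1$, let $G_{J,\eps}\subset[0,1)^m$ be the compact set of points that lie in a plateau of $g_{2^j,\eps/(mJ)}$ for every $j=1,\dots,J$. Then $|I\setminus G_{J,\eps}|\le\eps$. Points of $G_{J,\eps}$ in different cubes of level $j\le J$ are at distance at least $2^{-j}\eps/(mJ)$.

\paragraph{Inaccessible Constrained Optima}

With one regularizer fewer than in Theorem~\ref{thm:upper}, the worst case changes from almost all optima to almost none.

\begin{theorem}\label{thm:lower}
Every measurable scheme of size $k\le2m+1$ is blind.
\end{theorem}

The idea is to perturb the loss at random, so that most attained points are attained with a margin. This is in the spirit of the isolation lemma \cite{mvv}, used here at many scales at once. The margins then supply the separation required by Lemma~\ref{lem:pack}.

\begin{proof}
Adding zero components, assume $k=2m+1$. Let $\mathcal M$ be the complete metric space of continuous nonincreasing functions on $I$, with the uniform distance. For each $n$, the functions with $v(x)>v(y)$ whenever $x\le y$ and $\|x-y\|\ge1/n$ form an open set, by compactness. This set is dense, since we can subtract a small multiple of $\sum_ix_i$. Hence the strictly decreasing functions are residual in $\mathcal M$.

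Fix a nonempty compact $H\subseteq I$ such that $\Phi|_H$ is continuous, a positive $R\ge\max_H\|\Phi\|_\infty$, and $0<\eps<1$. Define:
\[
A(v)=\{x\in H\mid x\text{ minimizes }v+\lambda^\top\Phi\text{ over }H\text{ for some }\|\lambda\|_\infty\le R\}.
\]
Our main claim is that:
\begin{equation}
\{v\in\mathcal M : |A(v)|<5\eps\}\quad\text{is open and dense in }\mathcal M. \label{eq:claim}
\end{equation}
If $v_n\to v$, $x_n\in A(v_n)$ and $x_n\to x$, a convergent subsequence of the multipliers shows that $x\in A(v)$. So $A(v)$ is compact, and any open set containing it contains $A(v')$ for all $v'$ near $v$. This proves openness. Steps 1--4 prove density, by approximating a given strictly decreasing $v\in\mathcal M$.

\emph{Step 1: flattening.} Let $u=v\circ g_{N,\eps/(2m)}$, with $N\ge2/\eps$ large enough to make $u$ as close to $v$ as desired. Discard the plateaus on which $u$ equals $\min_Hu$. Each row of plateaus parallel to the first axis contains at most one of these, so the remaining plateaus cover $I$ up to measure $\eps$.

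Let $P$ be a remaining plateau and $x\in A(u)\cap P$, with multiplier $n(x)$. Since $u(x)>\min_Hu$ and $u$ is constant on $P$:
\begin{equation}
n(x)\ne0,\qquad n(x)^\top(\Phi(y)-\Phi(x))\ge0\quad\forall y\in H\cap P. \label{eq:normal}
\end{equation}
Fix $\eta\in(0,1]$, as small as desired, such that $|A(v')\setminus A(u)|<\eps$ for all $v'\in\mathcal M$ within distance $\eta$ of $u$.

\emph{Step 2: perturbation.} Let $J$ be a large integer and $G=G_{J,\eps}$. Let $\xi$ be a real vector indexed by the pairs $(j,z)$ with $1\le j\le J$ and $z\in2^{-j}\mathbb Z^m\cap I$. Let $h_j$ be the piecewise multilinear interpolant of the grid values $2^{-j}\xi_{j,z}-2\sum_iz_i$, and put:
\[
v_\xi=u+a\sum_{j=1}^Jh_j\circ g_{2^j,\eps/(mJ)},\qquad a=\frac{\eta}{(2m+1)J}.
\]
If $\|\xi\|_\infty\le1$, the grid values are nonincreasing in each coordinate and bounded in modulus by $2m+1$. In that case $v_\xi\in\mathcal M$ and $\|v_\xi-u\|_\infty\le\eta$.

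For $x\in G$, let $z_j(x)$ be the lower corner of its cube of level $j$, and let $e_x$ be the indicator vector of the $J$ indices $(j,z_j(x))$. For all $\xi$, all real $t$, and $x,y\in G$:
\begin{equation}
v_{\xi+te_x}(y)=v_\xi(y)+at\sum_{j:\,z_j(y)=z_j(x)}2^{-j}. \label{eq:shift}
\end{equation}

\emph{Step 3: margins.} Put $t=\eps/(2\sqrt J)$. For $x\in G\cap H$, let $S_x$ be the set of real vectors $\xi$ such that $x$ minimizes $v_\xi+\lambda^\top\Phi$ over $G\cap H$ for some $\|\lambda\|_\infty\le R$. Call $x$ \emph{robust} for $\xi$ if $\xi+te_x\in S_x$. Both conditions are closed in $(x,\xi)$, because $e_x$ is locally constant on $G$. By \eqref{eq:shift}, a robust $x$ has a multiplier $\lambda(x)\in[-R,R]^k$ with:
\begin{equation}
v_\xi(y)-v_\xi(x)+\lambda(x)^\top(\Phi(y)-\Phi(x))\ge at\sum_{j:\,z_j(y)\ne z_j(x)}2^{-j}\qquad\forall y\in G\cap H. \label{eq:margin}
\end{equation}
In particular, robustness implies $\xi\in S_x$.

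Draw the entries of $\xi$ independently, with density $f(s)=\cos^2(\pi s/2)$ on $[-1,1]$. The function $\sqrt f$, extended by zero, is absolutely continuous, and its derivative has $L^2$ norm $\pi/2$. Hence $\|\sqrt{f(\cdot-t)}-\sqrt f\|_2\le\pi t/2$. The squared Hellinger distance $\|\sqrt p-\sqrt q\|_2^2$ is subadditive over products, and its square root bounds the total variation distance. Since $e_x$ shifts $J$ entries:
\[
\Pr[\xi\in S_x,\ x\text{ not robust}]=\Pr[\xi\in S_x]-\Pr[\xi+te_x\in S_x]\le\pi t\sqrt J/2\le\eps.
\]
By Fubini's theorem, we can fix $\xi$ with $\|\xi\|_\infty\le1$ such that the non-robust points of $A(v_\xi)\cap G$ have measure at most $\eps$. For robust $x,y$ in different cubes of level $j\le J$, adding \eqref{eq:margin} to its counterpart for $y$ gives:
\begin{equation}
(\lambda(x)-\lambda(y))^\top(\Phi(y)-\Phi(x))\ge at\,2^{-j}. \label{eq:pair}
\end{equation}

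\emph{Step 4: counting.} For each remaining plateau $P$, let $E_P$ be the set of robust points in $A(u)\cap P$. The sets $E_P$ cover $A(v_\xi)$ except for four sets of measure at most $\eps$: the points outside the remaining plateaus, those outside $A(u)$, those outside $G$, and the non-robust ones.

By \eqref{eq:normal}, Lemma~\ref{lem:minty} applies to $E_P$. By \eqref{eq:pair}, each class satisfies the hypothesis of Lemma~\ref{lem:pack} with $d=2m$, $M=2R$ and $\rho=\sqrt{at}$. The number of plateaus and classes is bounded independently of $J$, while $J\rho$ is a positive constant times $J^{1/4}$. Thus $\sum_P|E_P|<\eps$ for large $J$. This proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} By Lusin's theorem, almost all of $I$ is covered by countably many compact sets, on each of which the restriction of $\Phi$ is continuous. Let $H$ range over their nonempty intersections with closed boxes with rational corners. Let $R$ range over the admissible integers, and $\eps$ over the rationals in $(0,1)$. By \eqref{eq:claim} and Baire's theorem, there is a strictly decreasing $v\in\mathcal M$ for which all the corresponding sets $A(v)$ are null. A covered point that locally minimizes some $v+\lambda^\top\Phi$ belongs to one of these countably many null sets.
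\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \emph{the least size of a complete measurable scheme is $2m+2$}. Below that size, the failure occurs for a residual set of trade-off functions $v$.

\paragraph{Almost All vs All Optima}

A complete scheme may still miss optima at a null set of thresholds. Allowing a smaller $\alpha$ in \eqref{eq:calm} covers more of them, at a cost that we can compute exactly.

\begin{theorem}\label{thm:alpha}
Let $0<\alpha<2$. The least size of a scheme that attains every $\alpha$-calm point of every problem is:
\[
\lfloor2m/\alpha\rfloor+2.
\]
The answer is the same for continuous schemes and for arbitrary ones, measurable or not.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Suppose that a scheme of size $d+1$ suffices, where $d=\lfloor2m/\alpha\rfloor$; smaller schemes can be padded with zeros. For $\theta\in[0,1)^m$ and $\delta>0$, consider $W=I$, $C(x)=x$ and:
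\[
L(x)=\delta\|(\theta-x)_+\|^\alpha-\|(x-\theta)_+\|^\alpha.
\]
The point $\theta$ is $\alpha$-calm, and it is the unique optimum of PC($\theta$). Hence some $\lambda_\delta(\theta)$ satisfies:
\begin{equation}
\lambda_\delta(\theta)^\top(\Phi(x)-\Phi(\theta))\ge\|(x-\theta)_+\|^\alpha-\delta\|(\theta-x)_+\|^\alpha\qquad\forall x\in I. \label{eq:cusp}
\end{equation}
Taking $x=\one$ bounds $\|\lambda_\delta(\theta)\|$ away from zero, uniformly in $\delta$. Any limit point $n(\theta)$ of $\lambda_\delta(\theta)/\|\lambda_\delta(\theta)\|$ as $\delta\to0$ is therefore a unit vector with $n(\theta)^\top(\Phi(x)-\Phi(\theta))\ge0$ on $I$. With $\lambda=\lambda_{1/2}$, adding two instances of \eqref{eq:cusp} gives:
\[
(\lambda(x)-\lambda(y))^\top(\Phi(y)-\Phi(x))\ge\tfrac12\big(\|(x-y)_+\|^\alpha+\|(y-x)_+\|^\alpha\big)\ge\tfrac14\|x-y\|^\alpha.
\]
For each integer $M\ge1$, apply Lemma~\ref{lem:minty} to the set where $\|\Phi\|_\infty$ and $\|\lambda\|_\infty$ are at most $M$. This covers $[0,1)^m$ by countably many classes $E$, each with a bounded $\Psi:E\to\R^d$ such that $\|\Psi(x)-\Psi(y)\|\ge\frac12\|x-y\|^{\alpha/2}$.

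Since $\alpha/2\le m/d$, Lemma~\ref{lem:pack} applies to $E\cap G_{J,\eps}$ with $\rho=\frac12(\eps/(mJ))^{\alpha/2}$. Since $\alpha<2$, we have $J\rho\to\infty$ as $J\to\infty$. It follows that $|E|\le\eps$ for every $\eps$. So countably many null sets cover $[0,1)^m$, a contradiction.
\end{proof}

Letting $\alpha\to0$ shows that \emph{no finite scheme attains all optima of all problems}. The word ``almost'' in the definition of completeness cannot be removed.

\paragraph{Numerical Issues}

Large multipliers are another concern raised in \cite{lombardi}. Let $\mu_\Phi(R)$ be the supremum, over problems with $0\le L\le1$, of the measure of the feasible thresholds at which some optimum cannot be attained with $\|\lambda\|_\infty\le R$. The best exponent of decay is $(k-1)/(2m)$, in the following sense.

\begin{theorem}\label{thm:rate}
Let $k\ge2m+2$. For every $1\le s<(k-1)/(2m)$, some continuous scheme of size $k$ has $\mu_\Phi(R)\le2m(2/R)^s$ for all $R>0$. Conversely, every continuous scheme of size $k$ has a constant $c>0$ such that $\mu_\Phi(R)\ge cR^{-(k-1)/(2m)}$ for all $R\ge1$.
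\end{theorem}

\begin{proof}
The first part follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:calm}, with $\alpha=1/s$ and $K=R/2$.

For the second, let $N$ be a positive integer with $\mu_\Phi(R)<1/(2mN)$. For $1\le i\le m$, $1\le l\le N$ and $n\ge1$, consider the problem:
\[
W=\{(x,z)\in I\times\{0,1\}\mid z=1\text{ or }x_i\ge l/N\},\qquad C=x,\qquad L=\frac z2+\frac1{2mn}\sum_j(1-x_j).
\]
For $\theta$ in the slab $(l-1)/N\le\theta_i<l/N$, the unique optimum is $(\theta,1)$. The $\theta$ for which it is attained with $\|\lambda\|_\infty\le R$ form a relatively closed subset of the slab. By Fatou's lemma, all $\theta$ in the slab, outside a set of measure at most $\mu_\Phi(R)$, belong to this subset for infinitely many $n$. For such $\theta$, a limit point $\lambda^i(\theta)$ of the multipliers satisfies:
\[
\lambda^i(\theta)^\top(\Phi(y)-\Phi(\theta))\ge\begin{cases}1/2&\text{if }y_i\ge l/N,\\0&\text{otherwise.}\end{cases}
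\]
Removing the exceptional sets of all $mN$ slabs leaves $E\subseteq[0,1)^m$ with $|E|>1/2$. On $E$, put $\lambda=R^{-1}\sum_i\lambda^i$, so that $\|\lambda\|_\infty\le m$. Taking $y=\one$ shows that $\lambda(\theta)\ne0$, so Lemma~\ref{lem:minty} applies with $n(\theta)=\lambda(\theta)$.

Within a class, points in different cells of the grid of side $1/N$ have images at distance at least $(2R)^{-1/2}$. These images lie in a cube in $\R^{k-1}$ that depends only on $\Phi$. By volume, $E$ meets at most $c_1R^{(k-1)/2}$ cells, with $c_1$ independent of $N$ and $R$. Therefore $N^m\le2c_1R^{(k-1)/2}$. The least $N$ violating this bound must satisfy $\mu_\Phi(R)\ge1/(2mN)$, which proves the claim.
\end{proof}

\paragraph{Differentiability}

The regularizers of Theorem~\ref{thm:upper} come from a fractal construction. Additional multipliers allow more regular ones, but never differentiable ones.

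\begin{theorem}\label{thm:smooth}
A scheme that is differentiable almost everywhere is blind, whatever its size. For $1/2\le\beta<1$, every $\beta$-H\"older scheme of size less than $m/(1-\beta)$ is blind, while some non-negative $\beta$-H\"older scheme of size at most $15m/(1-\beta)$ is complete.
\end{theorem}

The construction uses Weierstrass series whose frequencies are split into residue classes, as in \cite{assouad}. The unwanted cross terms are controlled by a paraproduct, in the sense of Bony \cite{bony}.

\begin{proof}
\emph{Blindness.} Steps 1--3 in the proof of Theorem~\ref{thm:lower} do not use the value of $k$. Suppose that $\Phi|_H$ is $\beta$-H\"older with $k(1-\beta)<m$, where we now allow $\beta=1$. Let $x,y$ be robust points in different cubes of level $J$, first separated at level $j$. Then $\|x-y\|\le\sqrt m\,2^{1-j}$, so \eqref{eq:pair} and the Cauchy--Schwarz inequality give:
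\[
\|\lambda(x)-\lambda(y)\|\ge c\,J^{-3/2}2^{-j(1-\beta)}\ge c\,J^{-3/2}2^{-J(1-\beta)},
\]
with $c>0$ independent of $J$. The multipliers lie in $[-R,R]^k$, so the robust points meet $O(J^{3k/2}2^{Jk(1-\beta)})=o(2^{Jm})$ cubes of level $J$. Their measure tends to zero. This replaces the count in Step 4 and proves \eqref{eq:claim}. Step 5 then gives the H\"older lower bound.

For the first assertion, observe that every point of differentiability lies in one of the closed sets:
\[
\{x\in I : \|\Phi(y)-\Phi(x)\|\le n\|y-x\|\text{ for all }y\in I\text{ with }\|y-x\|<1/n\}.
\]
Cut each of these into finitely many compact pieces of diameter less than $1/n$. On each piece $\Phi$ is Lipschitz, so \eqref{eq:claim} holds by the case $\beta=1$. Use these pieces in Step 5.

\emph{Completeness.} Put $\delta=(1-\beta)/2$, $\alpha=\beta+\delta=1-\delta$ and $q=\lceil3/\delta\rceil$. Fix $b\ge\max(144,2^{1/\delta})$. For $n\ge0$ and $s\in[0,1]$, let:
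\[
f_n(s)=b^{-n\beta}e^{\mathrm ib^ns},\qquad \tilde f_n(s)=b^{-n\delta}e^{-\mathrm ib^ns}.
\]
With congruences taken modulo $q$, define the absolutely convergent series:
\[
X_r=\sum_{n\equiv r}f_n,\qquad Y_r=-\sum_{l\equiv r}\tilde f_l,\qquad Z=\sum_{l<n,\ l\equiv n}f_n\tilde f_l.
\]
In $X_r$ and in $Z$, the terms with index $n$ sum to a function of size $O(b^{-n\beta})$ with derivative $O(b^{n(1-\beta)})$. Splitting the sum at $b^n|s-s'|=1$ shows that both are $\beta$-H\"older.

For $s,c\in[0,1]$ with $t=|s-c|>0$, expand by pairs $n\equiv l$ the quantity:
\[
D(s,c)=\operatorname{Re}\Big[Z(s)-Z(c)+\sum_{r=0}^{q-1}Y_r(c)(X_r(s)-X_r(c))\Big].
\]
A pair with $l=n$ contributes $b^{-n\alpha}(1-\cos(b^nt))\ge0$. For the $n$ with $1/b<b^nt\le1$, this is at least $t^\alpha/(3b^2)$. A pair with $n<l$ contributes the real part of $-\tilde f_l(c)(f_n(s)-f_n(c))$. A pair with $l<n$ contributes the real part of $f_n(s)(\tilde f_l(s)-\tilde f_l(c))$. Since $\beta\ge\delta$, in both cases the modulus is at most $b^{-|n-l|\delta}b^{-p\alpha}\min(2,b^pt)$, where $p=\min(n,l)$. Summing geometric series gives:
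\[
\sum_{p\ge0}b^{-p\alpha}\min(2,b^pt)\le2t^\alpha+4t^\alpha,\qquad\sum_{h\ge1}b^{-hq\delta}\le2b^{-3}.
\]
The pairs with $l\ne n$ therefore total at most $24b^{-3}t^\alpha\le t^\alpha/(6b^2)$ in modulus. Hence $6b^2D(s,c)\ge t^\alpha\ge t$.

For $x,c\in I$ we conclude that $6b^2\sum_iD(x_i,c_i)\ge\|x-c\|$. Separating real and imaginary parts, this is \eqref{eq:sharp} with exponent $1$ and $d=2mq$. Lemmas~\ref{lem:calm} and~\ref{lem:sharp} yield a complete $\beta$-H\"older scheme of size $2mq+1\le15m/(1-\beta)$.
\end{proof}

Lipschitz functions and convex functions are differentiable almost everywhere, and so are coordinatewise nondecreasing functions \cite{chabrillac}. In particular, \emph{every finite list of regularizers that grow with the constraint violations is blind}.

\section{Conclusions}

Whether tuning multipliers can replace constrained training depends on the number of regularizers, and the transition is sharp. For $m$ constraints, any $2m+1$ fixed measurable functions of the violations miss almost all optima of some problem. A single list of $2m+2$ recovers the optima of every problem at almost every feasible threshold. No finite list recovers all optima, and the exact number needed for calm optima of order $\alpha<2$ is $\lfloor2m/\alpha\rfloor+2$.

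These results concern what a regularized formulation can express. The positive ones assume global minimization, and their regularizers are necessarily too rough for ordinary gradient methods. The hard losses in Theorems~\ref{thm:lower} and~\ref{thm:smooth} are only required to be continuous, so smaller schemes may suffice for smooth or semialgebraic problems. For general continuous problems, an exact method based on well-behaved penalties of $C$ must change the shape of the penalty, as classical exact penalization does, and cannot rely on reweighting a fixed finite list.

\end{document}
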